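\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CRIT}{\mathrm{Crit}}
\newcommand{\DIST}{\mathrm{dist}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{Weakly strict saddle points that attract open sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Achour, Hryniewicz and Westdickenberg proved that almost every gradient trajectory avoids a tamed weakly strict saddle point, and conjectured that tameness is superfluous. We show that for smooth functions it is not. A weakly strict saddle point of order $k$ in dimension $d$ can attract an open set exactly when $k\geq4$ is even and $d\geq4$, or $k\geq3$ is odd and $d\geq5$. The examples come from a dichotomy for weakly strict critical points of real-analytic functions on Euclidean space. If the lowest cluster of Hessian eigenvalues has negative trace along every branch of the critical set, then the point is avoided after every perturbation with vanishing Taylor series. Otherwise, one such perturbation makes it attract an open set. The second alternative occurs at the origin for three-layer linear networks with hidden widths at least two and invertible input-output correlation matrix.
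\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

One negative Hessian eigenvalue is enough to keep almost all gradient trajectories from converging to a critical point. When the Hessian vanishes, one can pass to polar coordinates and look for unstable directions on the sphere that replaces the point. Achour, Hryniewicz and Westdickenberg~\cite{AHW} showed that this works if every rest point on the sphere is linearly unstable and these rest points are isolated. The second hypothesis looks technical, and it excludes natural examples from machine learning. In this paper we show that it cannot be dropped, and we find the exact condition that replaces it.

\subsection{Basic definitions and statement of the problem}

Let $f$ be a smooth function on a $d$-dimensional Riemannian manifold $(M,g)$, and let $\varphi^t$ be the flow of $-\nabla f$. Smooth means $C^\infty$, and $\R^d$ always carries the Euclidean metric. The \textbf{basin} of $x_0\in\CRIT(f)$ is the set of $w$ with $\varphi^t(w)\to x_0$ as $t\to+\infty$. We say that $x_0$ is \textbf{avoided} if it has a neighborhood $B$ such that
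\[
\{w:\varphi^t(w)\text{ is defined and lies in $B$ for all }t\geq0\}
\]
has zero measure. The basin of an avoided point has zero measure, since it is covered by the pre-images of this set under $\varphi^1,\varphi^2,\dots$

Suppose that in normal coordinates at $x_0$
\[
f(w)=f(x_0)+P(w)+O(|w|^{k+1}),
\]
where $P\neq0$ is a homogeneous polynomial of degree $k\geq2$. We call $k$ the \textbf{order} and $P$ the \textbf{leading term}, and we put $p=P|_{\S^{d-1}}$. Following~\cite{AHW}, the point $x_0$ and the polynomial $P$ are \textbf{weakly strict} if the Hessian of $p$ has a negative eigenvalue at every $u\in\CRIT(p)$ with $p(u)\geq0$. They are \textbf{tamed} if, in addition, $\CRIT(p)$ is finite. Weak strictness forces $\min p<0$. Hence a weakly strict point that attracts a non-constant trajectory is a saddle point.

Tamed weakly strict saddle points are avoided~\cite[Theorem~1.5]{AHW}. In the paragraph preceding their Conjecture~1.7, the authors conjecture that this theorem and its consequences~\cite[Theorem~1.3, Corollary~1.4]{AHW} hold without tameness.

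\medskip
\noindent\textbf{Tameness Problem.} Is every weakly strict saddle point of a smooth function avoided? If not, which leading terms, and which Taylor series, guarantee that it is?
\medskip

A smooth function near $0\in\R^d$ is called \textbf{flat} if its Taylor series at $0$ vanishes.

\subsection{Main results}

The answer to the first question depends on the dimension and on the parity of the order.

\begin{theorem}\label{thm_dim}
For integers $d,k\geq2$ the following are equivalent.
\begin{itemize}
\item[(a)] Some smooth function on some $d$-dimensional Riemannian manifold has a weakly strict saddle point of order $k$ that is not avoided.
\item[(b)] Some smooth function on $\R^d$ has a weakly strict saddle point of order $k$ that is isolated as a critical point and whose basin has non-empty interior.
\item[(c)] Either $k\geq4$ is even and $d\geq4$, or $k\geq3$ is odd and $d\geq5$.
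\end{itemize}
\end{theorem}

So all three statements quoted from~\cite{AHW} fail without tameness. The simplest examples are flat perturbations of
\begin{equation}\label{quartic}
P_c(w)=c\,x_1^2y_2^2-|w|^2|y|^2,\qquad w=(x,y)\in\R^{d-2}\times\R^2,\quad d\geq4.
\end{equation}
For every $c>1$ this quartic is weakly strict. If $1<c<2$, every critical point with leading term $P_c$ is avoided. If $c\geq2$, a flat perturbation makes the origin attract an open set.

To explain this threshold, let $F$ be real-analytic near $0\in\R^d$, with a weakly strict critical point at $0$. Let $\lambda_1(w)\leq\dots\leq\lambda_d(w)$ be the eigenvalues of $H(w)=\nabla^2F(w)$, and set $\lambda_{d+1}=+\infty$. For small $\rho>0$, the connected components of $\{w\in\CRIT(F):0<|w|<\rho\}$ are called the \textbf{branches} of $F$.

\begin{definition}\label{defn_trace}
For a branch $\CC$, let $j(\CC)$ be the least $j$ such that $\lambda_j<\lambda_{j+1}$ everywhere on $\CC$, and let
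\[
\tau_\CC=\lambda_1+\dots+\lambda_{j(\CC)}.
\]
We call $F$ \textbf{trace-tamed} if $\tau_\CC<0$ everywhere on $\CC$, for every branch $\CC$.
\end{definition}

This does not depend on $\rho$ once $\rho$ is small; see subsection~\ref{ssec_branches}. If $F=P$ is homogeneous, the branches are the truncated cones over the components of $\CRIT(p)\cap p^{-1}(0)$. If $P$ is tamed they are segments, and on each of them $j(\CC)$ is the multiplicity of $\lambda_1<0$. Thus a tamed $P$ is trace-tamed.

The main theorem produces an example whenever the trace condition fails.

\begin{theorem}\label{thm_trap}
Let $F$ be real-analytic near $0\in\R^d$, with a weakly strict critical point at $0$. If $F$ is not trace-tamed, there is a flat function $h$ such that the basin of $0$ for $F+h$ has non-empty interior. One can take $h$ supported in any given ball around $0$, and arbitrarily small in any given $C^m$-norm. If $F$ is a homogeneous polynomial, one can also arrange that $0$ is an isolated critical point of $F+h$.
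\end{theorem}

The converse holds both for leading terms and for convergent Taylor series.

\begin{theorem}\label{thm_avoid}
A weakly strict critical point $x_0$ of a smooth function $f$ on $(M,g)$ is avoided in each of the following cases.
\begin{itemize}
\item[(a)] The leading term of $f$ at $x_0$ is trace-tamed.
\item[(b)] $M$ is an open subset of Euclidean $\R^d$, $x_0=0$, and $f=F+h$ near $0$, where $F$ is real-analytic and trace-tamed and $h$ is flat.
\end{itemize}
\end{theorem}

Part (a) extends~\cite[Theorem~1.5]{AHW}. By Theorem~\ref{thm_trap}, no further weakly strict leading term can be added to it. Our perturbations are not analytic, so they do not contradict~\cite[Conjecture~1.7]{AHW}, which concerns analytic functions. In fact, for $F$ itself the origin is avoided (Remark~\ref{rmk_analytic}). Hence the Taylor series of $F$ decides avoidance precisely when $F$ is trace-tamed.

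In examples we use the following immediate criterion. If $\CC'$ is a non-empty subset of a branch $\CC$, then
\begin{equation}\label{criterion}
\{(w,\lambda_i(w)):w\in\CC',\ 1\leq i\leq d\}\text{ connected}\ \Longrightarrow\ j(\CC)=d,\ \ \tau_\CC=\Delta F.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_dim}]
Clearly (b) implies (a). Assume (a). By Theorem~\ref{thm_avoid}, the leading term $P$ is not trace-tamed. Then $k\neq2$, because for a constant Hessian $j(\CC)$ is the multiplicity of $\lambda_1$. By Lemmas~\ref{lemma_basic} and~\ref{lemma_spectrum} below, there is $w\in\CRIT(P)\setminus\{0\}$ with $\lambda_1(w)=\lambda_2(w)<0$ and $\dim\ker H(w)\geq2$. So $d\geq4$. If $d=4$ and $k$ is odd, then $H(-w)=-H(w)$ has no negative eigenvalue, contrary to Lemma~\ref{lemma_basic}. This proves (c).

Assume (c). By Theorem~\ref{thm_trap}, it suffices to find a weakly strict $P$ that is not trace-tamed. Multiplication by $|w|^2$ does not change $p$, and it multiplies the Hessian on each branch by a positive function. So we only need to treat $k=4$ and $k=3$.

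For $k=4$ take~\eqref{quartic} with $c>1$. Then $p$ is the restriction of $q=cx_1^2y_2^2-|y|^2$. At a critical point $w$ of $p$ we have $\nabla q=2\lambda w$ with $\lambda=p+cx_1^2y_2^2$. If $p(w)\geq0$, then $\lambda\geq0$, and $-2y_1=2\lambda y_1$ gives $y_1=0$. The $y_1$-direction is then tangent to the sphere, and the Hessian of $p$ in this direction is $-2-2\lambda<0$. So $P_c$ is weakly strict. If moreover $p(w)=0$ and $y_2\neq0$, then $cx_1^2=1$ and $\lambda=y_2^2>0$, whereas the $y_2$-equation gives $\lambda=0$. Hence the only branch lies in $\{y=0\}$. There the eigenvalues are
\[
0,\qquad 2cx_1^2-2|x|^2,\qquad -2|x|^2 .
\]
The second one meets each of the others. By~\eqref{criterion}, $\tau_\CC=2cx_1^2-4|x|^2$. Thus $P_c$ is trace-tamed exactly when $c<2$.

For $k=3$, let $v_1,v_2,v_3\in\R^2$ be unit vectors with sum zero, and put
\[
P=\sum_{i=1}^3\langle v_i,x\rangle|y_i|^2,\qquad (x,y_1,y_2,y_3)\in\R^2\times\R\times\R\times\R^{d-4}.
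\]
At $w\in\CRIT(p)$ the Hessian of $p$ is the restriction of $H(w)-3p(w)I$ to $w^\perp$. The $xx$-block of $H$ vanishes. If $p(w)>0$, a unit vector in the $x$-plane orthogonal to $w$ is therefore a negative direction. If $p(w)=0$, then $H(w)w=0$, and we must exclude $H(w)\geq0$. In that case the $xy$-block would vanish, so $y=0$. But then $x\neq0$, and one of the eigenvalues $2\langle v_i,x\rangle$ is negative. So $P$ is weakly strict. On a circle around $0$ in $\{y=0\}\subset\CRIT(P)$, each of these eigenvalues vanishes somewhere. By~\eqref{criterion}, $\tau_\CC=\Delta P$ on the branch containing this circle. Since $\Delta P$ is odd, $P$ is not trace-tamed.
\end{proof}

The idea behind Theorem~\ref{thm_trap} is to let a trajectory wander very slowly along a branch on its way to the origin. Where two eigenvalues coincide, a flat term can exchange their eigendirections. After repeated exchanges, every normal direction in the lowest cluster feels the average of that cluster. This can stabilize the trajectory, although it passes only through strict saddle points of $F$.

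Several ingredients have a history. Spiraling gradient trajectories of smooth functions are classical~\cite{PdM,AMA}, and Gruen~\cite{Gruen} gives one that converges to a point without a limit direction. Szafraniec~\cite{Szafraniec} gives topological conditions for the basin of an analytic critical point to have interior. The alternative between volume expansion on a dominated subbundle and the creation of sinks by perturbation is due, for $C^1$ diffeomorphisms, to Bonatti, D\'iaz and Pujals~\cite{BDP}. Averaging eigenvalues by rotation also appears in control theory~\cite{CDI}. Here the perturbation has to be a gradient for a fixed metric, and flat at the point to which the trajectories converge. For Theorem~\ref{thm_avoid} we adapt the volume argument of Ma\~n\'e~\cite{Mane}, as used in~\cite{CCE}, to spectral gaps that close at the origin. Part (b) also relies on the extension by Choi and Hung~\cite{CH} of the theorem of Kurdyka, Mostowski and Parusi\'nski~\cite{KMP} on Thom's gradient conjecture.

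\subsection{Linear neural networks}

Given data $X\in\R^{d_1\times m}$ and $Y\in\R^{d_4\times m}$, the loss of a three-layer linear network is
\[
F(W_1,W_2,W_3)=\tfrac12\|W_3W_2W_1X-Y\|^2,\qquad W_i\in\R^{d_{i+1}\times d_i}.
\]
Its cubic term is harmonic. In~\cite{AHW} this is the source of unstable directions. It also places the loss on the boundary of the trace condition.

\begin{proposition}\label{prop_lnn}
Assume that $XY^T$ is square and invertible, and that $d_2,d_3\geq2$. Then $0$ is a weakly strict saddle point of $F$, and $F$ is not trace-tamed. Hence an arbitrarily small flat perturbation of the loss makes $0$ attract an open set.
\end{proposition}

\begin{proof}
Put $\Sigma=XY^T$, and let $d$ be the number of weights. The leading term is $P=-\tr(W_3W_2W_1\Sigma)$. As in~\cite[Lemmas~1.10 and~1.11]{AHW}, $\Delta P=0$, and the Hessian of $p$ at a critical point $w$ has trace $-3(d+1)p(w)$. Weak strictness follows if this Hessian is non-zero whenever $p(w)=0$. (This needs checking: it fails for the four-layer term $w_1w_2w_3w_4$ at $(1,0,0,0)$.) At such a point $\nabla^2P(w)w=0$, so we must exclude $\nabla^2P(w)=0$. The three mixed blocks vanish only if $W_1\Sigma=0$, $W_2=0$ and $\Sigma W_3=0$. This means $w=0$.

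The points with $W_1=0$, $W_3=0$ and $W_2=\mathrm{diag}(x_1,x_2,0,\dots,0)$ are critical for $F$. There $\nabla^2F=\nabla^2P$ has the eigenvalues $0$, $\pm\sigma x_1$ and $\pm\sigma x_2$, where $\sigma$ runs through the singular values of $\Sigma$. Apply~\eqref{criterion} to a small circle in the $x$-plane. It gives $\tau_\CC=\Delta F=0$ on that circle.
\end{proof}

\section{Proof of Theorem~\ref{thm_trap}}

Throughout this section $F$ is real-analytic, $F(0)=0$, and $0$ is weakly strict of order $k$. Constants $c,C>0$ and exponents $N$ may change from line to line.

\subsection{Branches and their spectra}\label{ssec_branches}

Definable means globally subanalytic. We use the standard properties of this structure~\cite{vdDM}: definable choice, curve selection, analytic cell decomposition, and the finiteness and definable path-connectedness of components. We also need the following three facts.
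\begin{itemize}
\item[(D1)] A definable function $(0,\rho)\to(0,\infty)$ lies between $r^N$ and $r^{-N}$ near $r=0$, for some $N$.
\item[(D2)] Let $A\to(0,\rho)$ be continuous and definable, and fix finitely many definable subsets of $A$. After decreasing $\rho$, there is a definable homeomorphism $A\to(0,\rho)\times A'$ over $(0,\rho)$ that takes each subset to a product. This is Hardt's triviality theorem.
\item[(D3)] Let $G(r,t)$ be bounded, continuous and definable on $(0,\rho)\times[0,1]$, and analytic for $t>0$. There is an integer $m\geq1$ such that $G(r,t^m)$ extends analytically to a neighborhood of $(r,0)$ for all but finitely many $r$. This is Paw\l ucki's Puiseux theorem with parameters~\cite{Pawlucki}.
\end{itemize}

By (D2), for small $\rho$ there are finitely many branches, and each link $\CC_r=\CC\cap\{|w|=r\}$, $0<r<\rho$, is non-empty, compact and connected. Moreover, each of the sets $\{\lambda_i=\lambda_{i+1}\}$ and $\{\lambda_1+\dots+\lambda_i\geq0\}$ meets either all links of $\CC$ or none. This justifies Definition~\ref{defn_trace}. We decrease $\rho$ below without further comment.

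\begin{lemma}\label{lemma_basic}
For all $w\in\CRIT(F)\setminus\{0\}$ near $0$ we have $\lambda_1(w)\leq-c|w|^{k-2}$, and $\ker H(w)$ contains a unit vector $e$ with $\langle e,w\rangle\geq|w|/2$.
\end{lemma}

\begin{proof}
Let $w_m\to0$ be critical points with $w_m/|w_m|\to u$. Then $\nabla P(u)=0$, so $p(u)=0$, and $\nabla^2P(u)$ has a negative eigenvalue by weak strictness. Since $|w_m|^{2-k}H(w_m)\to\nabla^2P(u)$, the first claim follows. If the second failed arbitrarily near $0$, it would fail along an analytic arc in $\CRIT(F)$ issuing from $0$. But the velocity of such an arc lies in $\ker H$, and its angle with the position vector tends to zero.
\end{proof}

From now on $F$ is not trace-tamed. Fix a branch $\CC$ and a continuous definable curve $x(r)\in\CC_r$ with $\tau_\CC(x(r))\geq0$. Put $j=j(\CC)$ and $n=j-1$. Since $\lambda_1<0$, we have
\begin{equation}\label{lambda_j}
j\geq2,\qquad \lambda_j(x(r))\geq|\lambda_1(x(r))|/d>0 .
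\end{equation}
Let $\mu_1\leq\dots\leq\mu_{d-1}$ be the eigenvalues of $H$ with one zero removed. They are continuous functions on $\CC$.

\begin{lemma}\label{lemma_spectrum}
On each link $\CC_r$ the following hold.
\begin{itemize}
\item[(a)] $\dim\ker H\geq2$ everywhere, and $\lambda_1=\lambda_2$ somewhere.
\item[(b)] $\mu_1+\dots+\mu_n=\tau_\CC$, and $\mu_i=\lambda_{i+1}$ for $i>n$.
\item[(c)] For each $l<n$ we have $\mu_l=\mu_{l+1}$ somewhere.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For every $i<j$, the set $\{\lambda_i=\lambda_{i+1}\}$ meets $\CC_r$. Since $\lambda_1<\lambda_j$ at $x(r)$, the link is not a point. Being connected, it has no isolated points. A limit of unit secants of $\CC_r$ at $w$ lies in $\ker H(w)\cap w^\perp$. It is independent of the vector in Lemma~\ref{lemma_basic}.

(b) The closed sets $\{\lambda_j\geq0\}$ and $\{\lambda_{j+1}\leq0\}$ are disjoint in $\CC_r$. They cover it, because $0$ is an eigenvalue. The first contains $x(r)$, so it is the whole link. Thus the removed zero is among $\lambda_1,\dots,\lambda_j$.

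(c) Suppose that $\mu_l<\mu_{l+1}$ on $\CC_r$. By (a), one of the $\mu_i$ vanishes at each point. As in (b), either $\mu_l\geq0$ on all of $\CC_r$, or $\mu_{l+1}\leq0$ on all of $\CC_r$. Accordingly, $(\mu_l,\mu_{l+1})$ equals $(\lambda_{l+1},\lambda_{l+2})$ or $(\lambda_l,\lambda_{l+1})$ throughout. Since $l+1<j$, this contradicts the minimality of $j$.
\end{proof}

\subsection{A loop of eigenframes}

\begin{lemma}\label{lemma_smoothing}
Let $\Gamma_0$ be a bounded continuous definable map from $(0,\rho)\times[0,1]$ to a Euclidean space. After decreasing $\rho$, there is a smooth map $\Gamma$ on this set such that:
\begin{itemize}
\item the paths $\Gamma(r,\cdot)$ and $\Gamma_0(r,\cdot)$ have the same image and end points;
\item $\Gamma(r,\cdot)$ is constant on a neighborhood of $0$ and on a neighborhood of $1$, both independent of $r$;
\item each partial derivative of $\Gamma$ is $O(r^{-N})$ for some $N$.
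\end{itemize}
\end{lemma}

\begin{proof}
By cell decomposition there are analytic definable functions $0=\theta_0(r)<\dots<\theta_l(r)=1$ such that $\Gamma_0$ is analytic between consecutive graphs. Cut each strip in half, and parametrize each half affinely by $t\in[0,1]$, with $t=0$ on the graph. For each resulting map $G$, (D3) makes $G(r,t^m)$ analytic on $(0,\rho)\times[0,1]$, up to the boundary. Its derivatives are continuous and definable. Their maxima over $t$ are $O(r^{-N})$ by (D1). Now compose in $t$ with a fixed smooth map $[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Concatenate the pieces with their original order and orientation.
\end{proof}

\begin{lemma}\label{lemma_loop}
There are an integer $q\geq1$, a smooth function $b(\theta)\geq0$, and smooth maps $w(r,\theta),e_0(r,\theta),\dots,e_{d-1}(r,\theta)$ on $(0,\rho)\times\R$, all $q$-periodic in $\theta$, with the following properties.
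\begin{itemize}
\item[(a)] $w(r,\theta)\in\CC_r$, and the $e_i$ form an orthonormal basis with $H(w)e_i=\nu_ie_i$. Moreover $\nu_0=0$ and $\langle e_0,w\rangle\geq r/2$.
\item[(b)] Each partial derivative of these maps is $O(r^{-N})$ for some $N$.
\item[(c)] For $1\leq i\leq d-1$,
\[
\int_0^qb(\theta)\nu_i(r,\theta)\,d\theta\geq0,\qquad\int_0^qb(\theta)\nu_i(r,\theta)^2\,d\theta\geq c\,r^{2k-4}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\pi$ be a permutation of $\{1,\dots,d-1\}$ that fixes all $i>n$. Denote by $\FF_r^\pi$ the compact set of tuples $(w,e_0,\dots,e_{d-1})$ as in (a) with $\nu_i=\mu_{\pi(i)}(w)$ for $i\geq1$. Put $\FF_r=\bigcup_\pi\FF_r^\pi$. The group $G=\{\pm1\}^{d-1}$ acts by changing the signs of $e_1,\dots,e_{d-1}$.

We claim that $\FF_r/G$ is connected. Recall that a compact Hausdorff space is connected if it maps continuously onto a connected Hausdorff space with connected fibers. For fixed $w$, the admissible $e_0$ form a spherical cap or a point, by Lemma~\ref{lemma_basic}. For fixed $(w,e_0)$, the remaining vectors form, modulo $G$, a product of real flag manifolds. So each $\FF_r^\pi/G$ is connected. By Lemma~\ref{lemma_spectrum}(c), $\FF_r^\pi$ meets $\FF_r^{(l\ l+1)\pi}$ for all $l<n$. These transpositions generate the permutations of $\{1,\dots,n\}$, and the claim follows. Consequently $G$ acts transitively on the components of $\FF_r$.

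Choose a continuous definable curve $z(r)\in\FF_r^{\mathrm{id}}$ over $x(r)$. By the claim and (D2), the cyclic permutation of $e_1,\dots,e_n$ can be followed by an element of $G$ to give a map $\Theta$ such that $z(r)$ and $\Theta z(r)$ lie in the same component of $\FF_r$ for all $r$. Apply (D2) compatibly with these two curves, and choose a definable path in the model fiber. This gives a continuous definable family of paths in $\FF_r$ from $z(r)$ to $\Theta z(r)$. Smooth it by Lemma~\ref{lemma_smoothing}, and extend it by $\Gamma(r,\theta+1)=\Theta\,\Gamma(r,\theta)$. The signed permutation $\Theta$ has finite order $q$, a multiple of $n$. This proves (a) and (b).

Let $b\geq0$ be smooth and $1$-periodic with $\int_0^1b=1$, supported in the intervals around the integers on which $\Gamma(r,\cdot)$ is constant. For $i\leq n$, the function $\nu_i$ takes each of the values $\mu_1(x(r)),\dots,\mu_n(x(r))$ on $q/n$ of these intervals per period. So the first integral in (c) is $\frac qn\tau_\CC(x(r))\geq0$, and the second is at least $\lambda_1(x(r))^2$. For $i>n$, we have $\nu_i=\lambda_{i+1}(x(r))$ on the support of $b$. Now (c) follows from~\eqref{lambda_j} and Lemma~\ref{lemma_basic}.
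\end{proof}

\subsection{The flat perturbation}

For $s\geq s_0$, with $s_0$ large, define
\[
r(s)=\frac1{\log s},\qquad T(s)=e^{(\log s)^2},\qquad A(s)=\frac1{T(s)\,(b(s)+s^{-1/2})}.
\]
We will make $\gamma(s)=w(r(s),s)$ a gradient trajectory with $ds/dt=A$. One loop then takes a time comparable to $T$, and most of it is spent near $x(r)$. The function $T$ outgrows every power of $s$, which will give flatness. On the other hand $T'/T\to0$, so that consecutive loops take nearly equal times.

Call a smooth function of $s$, or of $(s,u)\in[s_0,\infty)\times\S^{d-1}$, \textbf{moderate} if it and each of its derivatives is $O(s^N)$ for some $N$, depending on the derivative. Sums and products of moderate functions are moderate. So are reciprocals, roots and logarithms of those bounded below by a power of $s$. In particular $TA$, $\log A$, $\gamma$ and $e_i(r(s),s)$ are moderate. Since $|\gamma|=r$, we have
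\begin{equation}\label{lower}
\langle\gamma',\gamma\rangle=rr'<0,\qquad|\gamma'|\geq|r'|\geq s^{-2},\qquad A\geq c/T .
\end{equation}

The unit tangent $n_0=\gamma'/|\gamma'|$ lies in $\ker H(\gamma)$, because $\gamma$ lies in $\CRIT(F)$. Also $|e_0-n_0|\geq1/2$, by~\eqref{lower} and Lemma~\ref{lemma_loop}(a). The reflection in $(e_0-n_0)^\perp$ is therefore moderate, commutes with $H(\gamma)$, and sends $e_0$ to $n_0$. Let $n_i$ be the image of $e_i$, so that $H(\gamma)n_i=\nu_in_i$. Form the matrices
\[
Q=(n_0,\dots,n_{d-1}),\qquad E=(n_1,\dots,n_{d-1}).
\]
Put $v=A|\gamma'|$. There is a unique symmetric matrix $S_0$ such that $S_0+Q^TQ'$ is upper triangular with diagonal $(-v'/v,0,\dots,0)$. Define
\[
V(s)=\int_s^\infty A|\gamma'|^2,\qquad a=-A\gamma'=-vn_0,\qquad S=A\,QS_0Q^T .
\]
Then $Ta$ and $TS$ are moderate. So is $TV$, because $s^N/T$ is eventually decreasing for every $N$. The first column of $S_0+Q^TQ'$ gives $S\gamma'=-vn_0'-v'n_0$. Hence
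\begin{equation}\label{compat}
V'=\langle a,\gamma'\rangle,\qquad a'=S\gamma'.
\end{equation}
The remaining diagonal block shows that
\begin{equation}\label{triangular}
U:=A^{-1}E^TSE+E^TE'\quad\text{is moderate and strictly upper triangular.}
\end{equation}

\begin{lemma}\label{lemma_realize}
There is a flat function $h_1$ such that $\nabla h_1(\gamma)=a$ and $\nabla^2h_1(\gamma)=S$ for large $s$. At points $w\neq0$ near $0$, with $s=e^{1/|w|}$, it satisfies
\begin{equation}\label{radial}
|\nabla h_1|\leq s^N/T,\qquad\langle\nabla h_1,w/|w|\rangle\geq\tfrac12A|r'| .
\end{equation}
\end{lemma}

\begin{proof}
Use the coordinates $(s,u)$ given by $w=r(s)u$. Their derivatives with respect to $w$ are bounded by powers of $s$. So a moderate function divided by $T$ extends by zero to a flat function. With $z=w-\gamma(s)$, put
\[
h_0=V+\langle a,z\rangle+\tfrac12\langle Sz,z\rangle .
\]
By~\eqref{compat}, $\nabla h_0=a+Sz+\frac12\langle S'z,z\rangle\nabla s$. Along $\gamma$ this gives $\nabla h_0=a$ and $\nabla^2h_0=S+(a'-S\gamma')(\nabla s)^T=S$.

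To obtain the radial bound we cut off on two scales. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ near $0$ and supported in $[-1,1]$. Let $\psi$ be smooth with $\psi(\xi)=\xi$ near $0$, $0\leq\psi'\leq1$, and $\psi'$ compactly supported. For a large integer $m$ put $\omega=s^{-m}$, $\eta=\omega^2/T$, and
\[
h_1=V+\chi\Big(\frac{|u-\gamma/r|^2}{\omega^2}\Big)\,\eta\,\psi(\xi),\qquad\xi=\frac{h_0-V}{\eta}.
\]
Then $Th_1$ is moderate, and $h_1=h_0$ near $\gamma$. Differentiating at fixed $u$ gives
\[
\partial_sh_1=(1-\chi\psi')V'+\chi\psi'\,\partial_sh_0+(\partial_s\chi)\,\eta\psi+\chi\,\eta'(\psi-\xi\psi').
\]
The last two terms are $O(s^N\omega/T)$, with $N$ independent of $m$. We have $V'\leq-A(r')^2$. On the curve, $\partial_sh_0=r'\langle a,\gamma/r\rangle=-A(r')^2$. So on the support of $\chi$ we have $\partial_sh_0=-A(r')^2+O(s^N\omega/T)$, again with $N$ independent of $m$. Choose $m=N+5$. By~\eqref{lower}, $\partial_sh_1\leq-\frac12A(r')^2$ for large $s$. Division by $r'<0$ completes the proof.
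\end{proof}

Set $\varepsilon(r)=e^{-1/(4r)}$, so that $\varepsilon(r(s))=s^{-1/4}$. Define
\begin{equation}\label{def_f}
h=\tfrac12\varepsilon(|w|)\,|\nabla F|^2+h_1,\qquad f=F+h .
\end{equation}
The function $h$ is flat. Its first term supplies the contraction in the borderline case $\tau_\CC(x(r))=0$. Along $\gamma$,
\begin{equation}\label{jet}
\nabla f=-vn_0,\qquad\nabla^2f=H+s^{-1/4}H^2+S .
\end{equation}

\subsection{Controlling trajectories}

We look for curves $w(s)=\gamma(s)+E(s)y(s)$, with $y\in\R^{d-1}$ and $|y|\leq T^{-2}$, such that $w'=-\alpha\nabla f(w)$ for some $\alpha>0$. By~\eqref{lower} and~\eqref{jet}, the $n_0$-component of this equation says that
\[
\alpha=\frac{|\gamma'|+\langle n_0,E'y\rangle}{-\langle n_0,\nabla f(\gamma+Ey)\rangle}=A^{-1}\big(1+O(s^NT|y|)\big).
\]
Numerator and denominator are positive if $s_0$ is large. Insert this $\alpha$ into the other components. Taylor's formula, \eqref{triangular} and~\eqref{jet} give
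\begin{equation}\label{normal}
y'=-(D+U)y+R(s,y),\qquad|R(s,y)|\leq s^NT^2|y|^2\leq T^3|y|^2 .
\end{equation}
Here $D$ is diagonal, with entries
\[
D_i(s)=T(s)\,\big(b(s)+s^{-1/2}\big)\,\big(\nu_i+s^{-1/4}\nu_i^2\big)(r(s),s).
\]

Define $L(s)=\int_{s_0}^sT(\sigma)\sigma^{-1/3}\,d\sigma$. Since $L'/T'=s^{2/3}/(2\log s)\to\infty$, we have
\begin{equation}\label{small_o}
T=o(L).
\end{equation}
On $[s,s+q]$ the relative change of $T$ is $O(\log s/s)$. Freezing $r$ at $r(s)$ changes $\nu_i$ by $O((\log s)^N/s)$. By Lemma~\ref{lemma_loop}(c), therefore,
\[
\int_s^{s+q}D_i\ \geq\ T(s)\Big(c\,s^{-1/4}(\log s)^{4-2k}-Cs^{-1/2}\Big)\ \geq\ L(s+q)-L(s)
\]
if $s_0$ is large. An incomplete period contributes $O(T)$. Hence
\begin{equation}\label{diagonal}
\int_\sigma^sD_i\geq L(s)-L(\sigma)-CT(s),\qquad s_0\leq\sigma\leq s .
\end{equation}

Let $\Phi(s,\sigma)$ be the propagator of $y'=-(D+U)y$. Expand it in powers of $U$ by iterating the variation of constants formula around the diagonal system. By~\eqref{triangular}, the terms with at least $d-1$ factors $U$ vanish. By~\eqref{diagonal}, the term with $m$ factors has norm at most $s^{Nm}e^{L(\sigma)-L(s)+(m+1)CT(s)}$. Now~\eqref{small_o} yields $C_0\geq1$ with
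\[
\|\Phi(s,\sigma)\|\leq C_0\,e^{L(\sigma)-3L(s)/4}.
\]

Also by~\eqref{small_o}, the integral $I=\int_{s_0}^\infty T^3e^{-L/2}$ is finite, and we can choose $\kappa>0$ with $C_0\kappa I\leq\frac14$ and $\kappa e^{-3L/4}\leq T^{-2}$ for all $s\geq s_0$. Suppose that $|y(s_0)|<\kappa/(4C_0)$. As long as the solution of~\eqref{normal} satisfies $|y|\leq\kappa e^{-3L/4}$, variation of constants gives the better bound
\[
|y(s)|\leq C_0e^{-3L(s)/4}\big(|y(s_0)|+\kappa^2I\big)\leq\tfrac12\kappa\,e^{-3L(s)/4}.
\]
So the solution exists and obeys this bound for all $s\geq s_0$. The corresponding curves $w(s)$ are reparametrized gradient trajectories of $f$, and they tend to $0$ uniformly as $s\to\infty$.

\subsection{Completing the proof}

For each $s_1\geq s_0$, the points $w(s_1)$ just constructed form a non-empty open subset of the hyperplane $\gamma(s_1)+n_0(s_1)^\perp$. The gradient is transverse to it. Its flow therefore sweeps out an open subset of the basin of $0$.

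Multiply $h$ by $\chi(|w|^2/\delta^2)$. Since $h$ is flat, the product tends to zero in every $C^m$-norm as $\delta\to0$. For $s_1$ large, this does not affect the trajectories from $w(s_1)$ on.

Finally, let $F=P$ be homogeneous. Suppose that $w\neq0$ is a critical point of $f$ close to $0$, and put $r=|w|$, $s=e^{1/r}$. By~\eqref{def_f},
\[
0=(I+\varepsilon H)\nabla P+\tfrac12\varepsilon'(r)|\nabla P|^2\,\frac wr+\nabla h_1 ,
\]
where $I$ now denotes the identity matrix. Thus $|\nabla P|\leq2|\nabla h_1|\leq2s^N/T$. Take the inner product with $w$ and use Euler's identity:
\[
0=kP+\big((k-1)\varepsilon+\tfrac12r\varepsilon'(r)\big)|\nabla P|^2+\langle\nabla h_1,w\rangle .
\]
The \L ojasiewicz gradient inequality gives $|P|\leq C|\nabla P|^{1+\zeta}$ near $0$, for some $\zeta>0$. Together with~\eqref{lower} and~\eqref{radial}, we obtain
\[
c\,s^{-3}/T\leq\langle\nabla h_1,w\rangle\leq k|P|\leq C\,(s^N/T)^{1+\zeta}.
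\]
This is impossible for large $s$. So $0$ is an isolated critical point, and Theorem~\ref{thm_trap} is proved.

\section{Proof of Theorem~\ref{thm_avoid}}

We show that a trajectory which stays near $x_0$ either converges to $x_0$ with a limit direction, or eventually stays very close to a branch. The first kind is handled by the blow-up of~\cite{AHW}, and the second by Lemma~\ref{lemma_volume}. Assume that $f(x_0)=0$, and use normal coordinates at $x_0$.

\subsection{Trajectories with a limit direction}

We quote three facts from~\cite{AHW}. None of them uses tameness.
\begin{itemize}
\item[(B1)] In polar coordinates $w=ru$, the field $r^{2-k}\nabla f$ extends to a smooth field $X$ on $(-\rho,\rho)\times\S^{d-1}$. The flow of $-X$ satisfies
\[
\dot r=-r\big(kp(u)+O(r)\big),\qquad\dot u=-\nabla p(u)+O(r).
\]
For $u\in\CRIT(p)$, the spectrum of $DX(0,u)$ consists of $kp(u)$ and the Hessian eigenvalues of $p$ \cite[Section~2.2]{AHW}.
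\item[(B2)] For every $\delta>0$ there is $R>0$ such that each forward trajectory of $-X$ in $(0,R]\times\S^{d-1}$ eventually satisfies $\DIST(u,\CRIT(p))<\delta$ \cite[Lemma~2.4]{AHW}.
\item[(B3)] If the linearization of a $C^1$ vector field at a zero has an eigenvalue with positive real part, then the points whose forward trajectories stay in a suitable neighborhood of that zero form a set of zero measure \cite[Lemma~A.6]{AHW}.
\end{itemize}
Since $\{r=0\}$ is invariant, a forward gradient trajectory in $\{0<r\leq R\}$ corresponds to a complete forward trajectory of $-X$.

\begin{lemma}\label{lemma_secant}
The points whose gradient trajectories satisfy $w(t)\to0$, with $w(t)/|w(t)|$ convergent, form a set of zero measure.
\end{lemma}

\begin{proof}
The corresponding trajectory of $-X$ converges to a rest point $(0,u)$ with $u\in\CRIT(p)$. By weak strictness and (B1), $-DX(0,u)$ has a positive eigenvalue. Cover the compact set $\{0\}\times\CRIT(p)$ by finitely many open neighborhoods from (B3). The trajectory stays in one of them from some integer time on.
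\end{proof}

\begin{remark}\label{rmk_analytic}
Suppose that $f=F$ is analytic on Euclidean space. A trajectory that stays near $0$ converges, by \L ojasiewicz's theorem. If the limit is $0$, there is a limit direction by~\cite{KMP}. Any other limit has a negative Hessian eigenvalue by Lemma~\ref{lemma_basic}. So Lemma~\ref{lemma_secant}, (B3) and a countable covering show that $0$ is avoided.
\end{remark}

\subsection{Trace-tamed leading terms}

We prove (a). The set $\CRIT(p)$ has finitely many components $K$, and $p$ has a constant value $p_K$ on each. By (B2), if $R$ is small, a trajectory in $\{0<r\leq R\}$ eventually has $u$ in a prescribed small neighborhood of one component $K$. The case $p_K<0$ is impossible, since $r$ would grow exponentially.

Suppose that $p_K=0$, and let $\CC$ be the branch of $P$ over $K$. By homogeneity and compactness, Lemma~\ref{lemma_volume} applies with $F=P$, $N=0$, and $Y$ the negative $g$-gradient of $f$. Indeed, $Y+\nabla P=O(|w|^k)$ in normal coordinates. If $R$ and the neighborhood of $K$ are small, the trajectory eventually stays in the set $\HH$ of that lemma. The initial points of such trajectories form a set of zero measure.

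Suppose that $p_K>0$. We use the standard \L ojasiewicz argument for asymptotically autonomous systems; compare~\cite{HT}. Shift time so that $u$ is near $K$ for all $t\geq0$. Along the flow of $-X$ we have $r\leq Ce^{-ct}$, so $|\dot u+\nabla p|\leq Ce^{-ct}$. Put
\[
Z=|\nabla p(u)|+e^{-ct},\qquad\mathcal E=p(u)-p_K+C_1e^{-2ct}.
\]
For $C_1$ large, $\dot{\mathcal E}\leq-Z^2/4$. In particular $\int Z^2<\infty$. The \L ojasiewicz inequality near $K$ gives $|\mathcal E|^\vartheta\leq CZ$ for some $\vartheta\in[\frac12,1)$. Thus $\mathcal E$ decreases strictly to $0$, and
\[
|\dot u|\leq CZ\leq-C'\frac d{dt}\mathcal E^{1-\vartheta}.
\]
So $u$ converges, and Lemma~\ref{lemma_secant} applies. This proves (a).

\subsection{Trace-tamed Taylor series}

For (b) we need the following finite-dimensional case of a theorem of Choi and Hung~\cite[Corollary~2.5 and Remark~2.9(2)]{CH}.
\begin{itemize}
\item[(CH)] Let $F$ be real-analytic near $0\in\R^d$ with $\nabla F(0)=0$. Let $B$ be a smooth matrix-valued function with $B(0)=0$. If a non-zero solution of $\dot w=-(I+B(w))\nabla F(w)$ tends to $0$, then $w/|w|$ converges.
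\end{itemize}

By (D1), there is $N$ such that Lemma~\ref{lemma_volume} applies to every branch of $F$, with $Y=-\nabla f$. The distance from $\CC_r$ to another branch is also at least a power of $r$. By increasing $N$ and decreasing $\beta$, we make the open sets $\HH$ of the different branches disjoint. Let $\HH_*$ be their union. The points whose trajectories eventually stay in $\HH_*$ form a set of zero measure.

The \L ojasiewicz inequalities give $|\nabla F|\geq c|F|^\vartheta$ near $0$, with $0<\vartheta<1$. They also bound $|\nabla F|$ below by a power of the distance to $\CRIT(F)$. Since $h$ is flat, there is $\ell_0$ such that, for small $w\neq0$,
\begin{equation}\label{horn}
|\nabla f(w)|\leq|w|^{\ell_0}\ \Longrightarrow\ w\in\HH_* .
\end{equation}
Choose an integer $\ell>2\ell_0$ with $\ell(1-\vartheta)>1$, and put
\[
\Omega=\{w:0<|w|\leq R,\ f(w)\geq|w|^\ell\}.
\]
If $R$ is small, then on $\Omega$ we have $F\geq f/2$, and hence
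\begin{equation}\label{loj}
|\nabla F|\geq2|w|^\ell,\qquad|\nabla f|\geq\tfrac12|\nabla F|\geq cf^\vartheta .
\end{equation}

Let $w(t)$ be a forward trajectory in $\{0<|w|\leq R\}$. Then $\nabla f(w(t))\to0$. If $\liminf|w(t)|>0$, the trajectory eventually stays in $\HH_*$ by~\eqref{horn}. Otherwise $f(w(t))$ decreases to $0$. Since $\frac d{dt}|\nabla f|^2\geq-C|\nabla f|^2$, it follows that
\begin{equation}\label{energy}
f(w(t))=\int_t^\infty|\nabla f|^2\geq c\,|\nabla f(w(t))|^2 .
\end{equation}
Two cases remain.

\emph{The trajectory is outside $\Omega$ at some time $t_0$.} We claim that $f(w(t))\leq(2|w(t)|)^\ell$ for all $t\geq t_0$. Only times with $w(t)\in\Omega$ need attention. Let $t_1\in[t_0,t]$ be the last time at which $f=|w|^\ell$. By~\eqref{loj}, the length of $w([t_1,t])$ is at most
\[
Cf(w(t_1))^{1-\vartheta}=C|w(t_1)|^{\ell(1-\vartheta)}\leq\tfrac12|w(t_1)| .
\]
So $f(w(t))\leq|w(t_1)|^\ell\leq(2|w(t)|)^\ell$, as claimed. By~\eqref{energy} and~\eqref{horn}, the trajectory stays in $\HH_*$ after time $t_0$, provided that $R$ is small.

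\emph{The trajectory stays in $\Omega$.} Then $w(t)\to0$. Let $\chi_1$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[4,\infty)$. Put
\[
B=\chi_1\Big(\frac{|\nabla F|^2}{|w|^{2\ell}}\Big)\,\frac{\nabla h\,(\nabla F)^T}{|\nabla F|^2},
\]
extended by zero. The derivatives of the factor multiplying $\nabla h$ are bounded by negative powers of $|w|$. So $B$ is smooth and flat. On $\Omega$ we have $\nabla f=(I+B)\nabla F$, by~\eqref{loj}. Now (CH) and Lemma~\ref{lemma_secant} apply. This proves Theorem~\ref{thm_avoid}.

\appendix
\section{Volume growth near a branch}

The following lemma takes the place of the center-stable manifold theorem for trajectories that drift along a branch.

\begin{lemma}\label{lemma_volume}
Let $F$ be smooth near $0\in\R^d$, with $F=O(|w|^k)$ and $k\geq2$. Let $\CC\subset\CRIT(F)\setminus\{0\}$. Assume that there are $j\in\{1,\dots,d\}$, an integer $N\geq0$ and $c_0>0$ such that the eigenvalues of $H=\nabla^2F$ satisfy
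\[
\lambda_{j+1}-\lambda_j\geq g_x,\qquad\lambda_1+\dots+\lambda_j\leq-g_x,\qquad g_x:=c_0|x|^{k-2+N},
\]
at every $x\in\CC$. Let $Y$ be a smooth vector field with $Y+\nabla F=O(|w|^{k+3N})$. Then, for small $\beta>0$, the points whose forward $Y$-trajectories stay in
\[
\HH=\{w:0<|w|<\beta,\ \DIST(w,\CC)<\beta|w|^{1+3N}\}
\]
form a set of zero measure.
\end{lemma}

\begin{proof}
We choose $\alpha>0$ small, then $\delta$ much smaller, and then $\beta$ much smaller still. For $x\in\CC$ with $|x|<2\beta$ put
\[
\alpha_x=\alpha|x|^N,\qquad\delta_x=\delta|x|^{1+2N},\qquad T_x=8d/g_x .
\]
If $|x-x'|\leq4\max(\delta_x,\delta_{x'})$, the ratios $\alpha_x/\alpha_{x'}$ and $\delta_x/\delta_{x'}$ lie in $[\frac12,2]$. Let $E_x$ be the sum of the eigenspaces of $\lambda_1(x),\dots,\lambda_j(x)$, and let $\Pi_x$ be the orthogonal projection onto it. Define the cones
\[
\KK_x(a)=\{\xi:|\xi-\Pi_x\xi|\leq a|\Pi_x\xi|\}.
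\]
Since $|D^iF|\leq C|w|^{k-i}$ for $i\leq3$, on the ball $B(x,4\delta_x)$ we have
\begin{equation}\label{error}
\|H-H(x)\|+\|DY+H(x)\|\leq\epsilon_x:=C\delta|x|^{k-2+2N}.
\end{equation}
The ratio $\epsilon_x/(g_x\alpha_x)$ is a constant multiple of $\delta/\alpha$, so it is as small as we wish.

\medskip
\noindent\textbf{Step 1.} Let $x,x'\in\CC$ with $|x'-x|\leq4\delta_x$. Suppose that $\|J(t)+H(x)\|\leq\epsilon_x$ on $[0,T_x]$. Then the time-$T_x$ map of $\dot\xi=J\xi$ sends $\KK_x(\alpha_x)$ into $\KK_{x'}(\alpha_{x'})$. It expands the volume on each $j$-plane in $\KK_x(\alpha_x)$ by at least $e^{4d}$.
\medskip

The assertion on cones is trivial for $j=d$. For $j<d$, the slope $\sigma=|\xi-\Pi_x\xi|/|\Pi_x\xi|$ satisfies
\[
\dot\sigma\leq-g_x\sigma+\epsilon_x(1+\sigma)^2\leq-g_x\big(\sigma-\alpha_x/25\big)
\]
in the sense of upper derivatives, as long as $\sigma\leq1$. So $\KK_x(\alpha_x)$ is forward invariant, and at time $T_x$ its image lies in $\KK_x(\alpha_x/4)$. The spectral gap and~\eqref{error} give $\|\Pi_x-\Pi_{x'}\|\leq C\epsilon_x/g_x\leq\alpha_x/20$. Hence $\KK_x(\alpha_x/4)\subset\KK_{x'}(\alpha_{x'})$.

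The logarithmic growth rate of volume on a $j$-plane is the trace of the compression of $J$ to that plane. For planes in $\KK_x(\alpha_x)$ it is at least
\[
g_x-2d\,\alpha_x\|H(x)\|-d\,\epsilon_x\geq g_x/2,
\]
if $\alpha$ is small. This proves Step~1.

\medskip
\noindent\textbf{Step 2.} We code trajectories by sequences with bounded branching.
\medskip

Let $\Lambda\subset\CC\cap B(0,2\beta)$ be a maximal set for which the balls $B(x,\delta_x/4)$ are disjoint. It is countable, and for small $\beta$ the balls $B(x,\delta_x)$, $x\in\Lambda$, cover $\HH$. Comparing volumes shows that at most $40^d$ points of $\Lambda$ lie within distance $4\delta_x$ of a given $x\in\Lambda$.

On $\HH$ we have $|Y(w)|\leq C\beta|w|^{k-1+3N}$. So if $\beta$ is small, a trajectory in $\HH$ that starts in $B(x,\delta_x)$ stays in $B(x,2\delta_x)$ for time $T_x$. To a forward trajectory $w(t)$ in $\HH$ we can assign points $x_i\in\Lambda$ such that
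\[
w(t_i)\in B(x_i,\delta_{x_i}),\qquad t_0=0,\quad t_{i+1}=t_i+T_{x_i}.
\]
Then $|x_{i+1}-x_i|\leq4\delta_{x_i}$. For fixed $x_0$, at most $40^{dn}$ sequences $(x_0,\dots,x_n)$ occur.

\medskip
\noindent\textbf{Step 3.} Fix $(x_0,\dots,x_n)$, and let $G$ be the Borel set of initial points of trajectories in $\HH$ that admit this sequence. Then $G$ has measure at most $Ce^{-4dn}$, where $C$ depends only on $d$.
\medskip

Let $\Psi$ be the time-$t_n$ map of $Y$, and let $D$ be an affine plane parallel to $E_{x_0}$. On $[t_i,t_{i+1}]$, the difference of two trajectories from $G\cap D$ solves a linear equation whose matrix is an average of $DY$ over a segment in $B(x_i,2\delta_{x_i})$. By~\eqref{error} and Step~1, the difference of any two points of $\Psi(G\cap D)$ lies in $\KK_{x_n}(1)$. So $\Psi(G\cap D)$ is a $1$-Lipschitz graph over a subset of a unit ball in $E_{x_n}$. Its $j$-dimensional measure is at most $C$.

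Apply Step~1 also to the variational equation. The $j$-dimensional Jacobian of the embedding $\Psi|_D$ is then at least $e^{4dn}$ on $G\cap D$. By the area formula, $G\cap D$ has $j$-dimensional measure at most $Ce^{-4dn}$. Since $G$ lies in a unit ball, Fubini's theorem proves Step~3.

\medskip
For each $x_0\in\Lambda$, the initial points admitting a sequence that starts with $x_0$ thus have outer measure at most $C(40e^{-4})^{dn}$, for every $n$. Since $40<e^4$ and $\Lambda$ is countable, the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{AHW} E. M. Achour, U. L. Hryniewicz and M. Westdickenberg, \emph{Avoidance of non-strict saddle points by blow-up}, arXiv:2511.23268.

\bibitem{BDP} C. Bonatti, L. J. D\'iaz and E. R. Pujals, \emph{A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources}, Ann. of Math. 158 (2003), 355--418.

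\bibitem{CCE} E. Catsigeras, M. Cerminara and H. Enrich, \emph{Pesin entropy formula for $C^1$ diffeomorphisms with dominated splitting}, arXiv:1209.5784.

\bibitem{CH} B. Choi and P.-K. Hung, \emph{Thom's gradient conjecture for nonlinear evolution equations}, arXiv:2405.17510.

\bibitem{CDI} H. Crauel, T. Damm and A. Ilchmann, \emph{Stabilization of linear systems by rotation}, J. Differential Equations 234 (2007), 412--438.

\bibitem{vdDM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J. 84 (1996), 497--540.

\bibitem{Gruen} F. Gruen, \emph{Non-sufficiency of smoothness in the gradient conjecture}, arXiv:2408.10582.

\bibitem{HT} S.-Z. Huang and P. Tak\'a\v c, \emph{Convergence in gradient-like systems which are asymptotically autonomous and analytic}, Nonlinear Anal. 46 (2001), 675--698.

\bibitem{KMP} K. Kurdyka, T. Mostowski and A. Parusi\'nski, \emph{Proof of the gradient conjecture of R.~Thom}, Ann. of Math. 152 (2000), 763--792.

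\bibitem{Mane} R. Ma\~n\'e, \emph{A proof of Pesin's formula}, Ergodic Theory Dynam. Systems 1 (1981), 95--102.

\bibitem{PdM} J. Palis and W. de Melo, \emph{Geometric Theory of Dynamical Systems}, Springer, 1982.

\bibitem{Pawlucki} W. Paw\l ucki, \emph{Le th\'eor\`eme de Puiseux pour une application sous-analytique}, Bull. Polish Acad. Sci. Math. 32 (1984), 555--560.

\bibitem{Szafraniec} Z. Szafraniec, \emph{On the stable set of an analytic gradient flow}, arXiv:2001.07192.

\end{thebibliography}

\end{document}
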